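# Minimax-Optimal Training of Generative Adversarial Networks with a One-Neuron Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

The training of a dual-objective generative adversarial network (GAN) on $n$ samples is analyzed without assuming an optimal discriminator. The discriminator is a network of fixed size, trained by noisy stochastic gradient ascent with weight decay $\lambda$, and the generator distribution is trained by exponential weights. A critical value $\lambda^*$, depending only on the loss functions, is identified. For $\lambda>\lambda^*$, it is shown that a single neuron suffices to learn any density with an $s$-Hölder logarithm on $[0,1]^d$ at the minimax rate $n^{-2s/(2s+d)}$, in Kullback-Leibler and Jensen-$f$-divergence. The rate has no logarithmic factor and is attained by the last iterate after polynomially many steps. For concave discriminator objectives, it is also shown that training can be inconsistent whenever $0<\lambda<\lambda^*$. Finally, the threshold is evaluated for the cross-entropy discriminator. It is zero for VanillaGAN, the non-saturating GAN and $(1,\alpha)$-GAN with $\alpha\ge1$, and it equals $\max\{k-3,0\}/8$ for Shifted L$k$GAN.

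## 1 Introduction

A generative adversarial network (GAN) [9] learns a distribution $P$ by updating a generator distribution $Q$ against a classifier, called the discriminator. In the original system (VanillaGAN), both players optimize one function. In dual-objective systems, such as the non-saturating GAN [9], LSGAN [15], L$k$GAN [5] and $(\alpha_D,\alpha_G)$-GAN [23], each has its own loss. Veiner, Alajaji and Gharesifard [21] unified several such systems as $\mathcal L_\alpha$-GAN. They proved that if the discriminator equals $D^*=p/(p+q)$, then the generator's objective is an affine function of a Jensen-$f$-divergence.

The question behind such results is whether training makes this divergence small. An actual discriminator has finitely many parameters, sees finitely many samples and only takes gradient steps. Arora *et al.* [1] showed that a small discriminator can be fooled by a distribution with few atoms, whose Jensen-Shannon divergence from a continuous $P$ is maximal.

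The statistical theory therefore lets the networks grow with $n$ and assumes that the minimax problem is solved exactly [13, 19]. Under these assumptions, Puchkin *et al.* [19] obtained the minimax Jensen-Shannon rate for VanillaGAN up to a logarithmic factor. Analyses of training give local stability [10, 16, 17], global convergence for special models [3, 12], mixed equilibria of zero-sum games [11], or the absence of spurious stationary points [18]. Closest to our setting, Yang and E [24, 25] bound the error of early-stopped training with an infinitely wide random-feature discriminator or potential. To our knowledge, no earlier result gives a nonparametric minimax rate for a trained discriminator of fixed size.

We prove such a result and determine how much regularization each pair of losses requires. Above an explicit threshold, a discriminator with $d+2$ parameters yields a minimax-optimal estimator, although it generally cannot approximate $D^*$. Below the threshold, the generator can remain almost singular to $P$, however much data is available. As in [11, 25], the generator is updated as a distribution. We do not analyze Euclidean gradient descent on the weights of a generator network.

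Several ingredients have precedents. Densities are built by multiplicative boosting in [6], kernels are simulated by a stream of random features in [7], and exponential families are fitted at optimal rates in [4]. The distance argument in Step 4 of our main proof adapts the analysis of early stopping in [20, 22]. The additional difficulty here is that the discriminator is nonlinear, has memory, trains its hidden weights and does not share the generator's objective.

Section 2 defines the threshold. Section 3 proves the two main theorems and evaluates the threshold for known GANs. Section 4 compares it with published experiments, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$. We write $P[g]=\int g\,dP$, $\|P-Q\|_1=\int|p-q|$ and $x_+=\max\{x,0\}$. For $s>0$, the space $C^s$ consists of the functions on $\mathcal X$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. Its usual norm is $\|\cdot\|_{C^s}\ge\|\cdot\|_\infty$. Let $\mathcal P_s(B)$ be the set of distributions with $\|\log p\|_{C^s}\le B$.

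**Definition 1** [21]. Let $f:[0,2]\to\mathbb R$ be continuous and convex with $f(1)=0$. The **Jensen-$f$-divergence** is
$$\mathrm{JD}_f(P\|Q)=\int\frac{p+q}4\Big(f\Big(\frac{2p}{p+q}\Big)+f\Big(\frac{2q}{p+q}\Big)\Big).$$

We assume that $f$ is twice continuously differentiable near $1$ with $f''(1)>0$. This holds for the GANs treated in [21].

**Lemma 1.** There are constants $c_f,C_f>0$ such that
$$c_f\|P-Q\|_1^2\le \mathrm{JD}_f(P\|Q)\le C_f\,\mathrm{KL}(P\|Q).$$

**Proof.** The function $(f(1+x)+f(1-x))/x^2$ extends to a positive continuous function on $[-1,1]$. Hence $\mathrm{JD}_f$ is comparable to $\int(p-q)^2/(p+q)$. This integral is at least $\|P-Q\|_1^2/2$ and at most $2\int(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(P\|Q)$. ∎

It is classical that every estimator based on $n$ samples has worst-case expected $L^1$ error at least $cn^{-s/(2s+d)}$ over $\mathcal P_s(B)$; see, e.g., [26]. Thus no estimator improves on the rate $n^{-2s/(2s+d)}$ in $\mathrm{JD}_f$ or in $\mathrm{KL}$.

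We write the discriminator as $D=\sigma(h)$, where $\sigma(y)=1/(1+e^{-y})$. The discriminator maximizes $P[a(h)]-Q[b(h)]$, and the generator maximizes $Q[\psi(h)]$. For $\mathcal L_\alpha$-GAN, $\psi(y)$ is $\mathcal L_\alpha(0,\sigma(y))$ up to an increasing affine map. We assume that $a,b,\psi$ are smooth, vanish at $0$ and have positive derivatives, that $a'$ and $b'$ are bounded, and that
$$b'(y)=e^ya'(y).$$
The last condition says that the discriminator loss is *canonical*, i.e., maximized at $D^*$. We normalize $\psi$ so that $\psi'(0)=a'(0)=b'(0)=:\beta$. Note that $b''(0)-a''(0)=\beta$.

**Definition 2.** The **critical weight decay** of $(a,b,\psi)$ is
$$\lambda^*=\sup\frac{\mathbb E[Ya'(Y)]-\mathbb E[Y'b'(Y')]}{r^2},\tag{1}$$
where the supremum is over $r>0$ and random variables $Y,Y'\in[-r,r]$ with $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$.

Here $Y$ and $Y'$ stand for the logits of real and generated data. The numerator measures the discriminator's incentive to scale up its logits, while the constraint says that the generator has no incentive to move toward the data.

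**Lemma 2.** Let $\kappa_1=a''(0)-\psi''(0)/2$ and $\kappa_2=\psi''(0)/2-b''(0)$. Then
$$(\kappa_1)_++(\kappa_2)_+\le\lambda^*<\infty .$$
Moreover, for all $\lambda'>\lambda^*$ and $R>0$, there is a smooth $\vartheta:[0,R]\to(0,\infty)$, equal to $1$ near $0$, such that
$$ya'(y)-y'b'(y')\le\vartheta(r)\big(\psi(y)-\psi(y')\big)+\lambda'r^2\qquad\text{for }|y|,|y'|\le r\le R.\tag{2}$$

**Proof.** Define
$$\Lambda(r,\vartheta)=\max_{|y|\le r}\big(ya'(y)-\vartheta\psi(y)\big)+\max_{|y|\le r}\big(\vartheta\psi(y)-yb'(y)\big).$$
For $\vartheta=1$, the two maximands are $\kappa_1y^2+O(|y|^3)$ and $\kappa_2y^2+O(|y|^3)$. Hence $\Lambda(r,1)/r^2\to(\kappa_1)_++(\kappa_2)_+$ as $r\to0$. The numerator in (1) is at most $\Lambda(r,1)$ and is also $O(r)$, so $\lambda^*<\infty$.

For the lower bound, take $Y\in\{-r,r\}$ with $\mathbb E\psi(Y)=0$ if $\kappa_1>0$, and $Y=0$ otherwise. Choose $Y'$ likewise according to $\kappa_2$, and let $r\to0$.

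It follows that $\Lambda(r,1)\le\lambda'r^2$ for small $r$. For any $r>0$, the minimax theorem shows that the largest admissible numerator in (1) equals $\inf_{\vartheta>0}\Lambda(r,\vartheta)$. Hence some constant $\vartheta>0$ satisfies $\Lambda(r',\vartheta)<\lambda'r'^2$ for all $r'$ near $r$. Since $\Lambda$ is convex in $\vartheta$, a smooth partition of unity combines these constants into a function satisfying (2). ∎

## 3 Main Results

The discriminator has a linear last layer:
$$h_{w,u}(x)=\langle w,\phi_u(x)\rangle,\qquad w\in\mathbb R^m,\qquad|\phi_u(x)|\le1 .$$
The hidden weights $u$ lie in a cube $\mathcal U$ with sides $[-1,1]$, whose uniform distribution is denoted by $\nu$. We call the network **$s$-regular** if $u\mapsto\phi_u$ is Lipschitz into $C^s$, and $\nabla_u\phi_u(x)$ exists and is Lipschitz in $u$ uniformly in $x$.

For $v\in L^2(\nu;\mathbb R^m)$, put
$$\mathcal Iv=\int\langle v(u),\phi_u\rangle\,d\nu(u).$$
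Let $\mathcal H$ be the range of $\mathcal I$, with $\|g\|_{\mathcal H}=\min\{\|v\|_2:\mathcal Iv=g\}$. The network is of **Sobolev type $\rho$** if $\mathcal H=H^\rho(\mathcal X)$ with equivalent norms. Appendix A shows that the single neuron
$$\phi_u(x)=(d+1)^{-\ell}\langle u,(x,1)\rangle_+^{\ell},\qquad u\in[-1,1]^{d+1},\tag{3}$$
with integer $\ell\ge s+1$, is $s$-regular and of Sobolev type $\ell+(d+1)/2$.

**Definition 3** (Training). Fix $\lambda,\gamma,\tau>0$ and $\gamma'\ge0$. Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. Let $T$ be a positive integer and $N\ge(nT)^8$ a perfect square. Starting from $w_0=0$, any $u_0\in\mathcal U$ and a distribution $Q_0$, repeat the following for $j=0,\dots,TN^2-1$.

1. If $N$ divides $j$, add $\mathcal N(0,\tau I)$ noise to $u_j$ and reflect the result into $\mathcal U$.
2. Draw $\mathbf A_j\sim\hat P$ and $\mathbf B_j\sim Q_j$, and set
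$$V_j(w,u)=a(h_{w,u}(\mathbf A_j))-b(h_{w,u}(\mathbf B_j))-\tfrac\lambda2|w|^2 .$$
3. With $h_j=h_{w_j,u_j}$ and gradients evaluated at $(w_j,u_j)$, update
$$w_{j+1}=w_j+\tfrac\gamma N\nabla_wV_j,\qquad u_{j+1}=\mathrm{clip}_{\mathcal U}\big(u_j+\tfrac{\gamma'}N\nabla_uV_j\big),\qquad Q_{j+1}\propto e^{\psi(h_j)/N^2}Q_j .$$

The output $\hat Q$ is the last generator distribution.

The generator update maximizes $Q[\psi(h_j)]-N^2\,\mathrm{KL}(Q\|Q_j)$, so it is a mirror descent step on the generator loss. The exponent $8$ has not been optimized.

**Theorem 1.** Let $\lambda>\lambda^*$ and let the discriminator be $s$-regular.

(a) If $\mathcal H$ is dense in $C(\mathcal X)$, $T\to\infty$ and $T\le\sqrt n$, then $\mathbb E\,\mathrm{KL}(P\|\hat Q)\to0$ uniformly over $P,Q_0\in\mathcal P_s(B)$.

(b) If the discriminator is of Sobolev type $\rho>\max\{s,d/2\}$ and $T=\lceil n^{2\rho/(2s+d)}\rceil$, then for all large $n$,
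$$\sup_{P,Q_0\in\mathcal P_s(B)}\mathbb E\,\mathrm{KL}(P\|\hat Q)\le C\,n^{-2s/(2s+d)} .$$

In particular, the neuron (3) attains the minimax rate in $\mathrm{KL}$ and in every $\mathrm{JD}_f$, in a number of steps polynomial in $n$.

**Proof.** Constants $c,C>0$ may depend on the losses, the architecture and $s,d,B,\lambda,\gamma,\gamma',\tau$. They do not depend on $P,Q_0,n,T,N$ or the data. We take $n$, and hence $N$, large. By induction,
$$|w_j|\le R:=(\sup a'+\sup b')/\lambda,$$
and so $\|\psi(h_j)\|_{C^s}\le C$. Define
$$\Delta_n=\sup_u\Big(|(\hat P-P)[\phi_u]|+|(\hat P-P)[\nabla_u\phi_u]|+|(\hat P-P)[\phi_u\phi_u^\top]|\Big).$$
Hoeffding's inequality on a grid in $\mathcal U$ gives
$$\Pr(\Delta_n>x)\le Cx^{-C}e^{-cnx^2}\quad(0<x\le1),\qquad\mathbb E\Delta_n^2\le C(\log n)/n.\tag{4}$$

Let $L=\sqrt N$. An *epoch* consists of $N$ steps beginning with a perturbation, and a *block* consists of $L$ epochs. There are $TL$ blocks.

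In Steps 1 and 2, we fix a block and condition on the data and on everything before its first perturbation. Let $Q$ be the generator at the start of the block. Let $\bar\psi$ be the average of $\psi(h_j)$ over the block, and $\Omega^2$ the expected average of $|w_j|^2$. The block adds $\bar\psi/L$ to the unnormalized log-density, and $\|Q_j-Q\|_1\le C/L$ throughout it. Set
$$M(u)=(\hat P-Q)[\phi_u],\qquad\Delta=\|Q-P\|_1+\Delta_n .$$
Then $|M|+|\nabla M|\le C\Delta$.

*Step 1: Progress of the generator.* Take $\lambda'\in(\lambda^*,\lambda)$ and $\vartheta$ from Lemma 2. The function
$$\mathcal E(w)=\int_0^{|w|}\frac{r}{\vartheta(r)}\,dr$$
is smooth on $|w|\le R$, with gradient $w/\vartheta(|w|)$. Since $h$ is linear in $w$, the conditional mean of $\langle w_j,\nabla_wV_j\rangle$ is
$$\hat P[h_ja'(h_j)]-Q_j[h_jb'(h_j)]-\lambda|w_j|^2 .$$
Apply (2) with $r=|w_j|$. The conditional mean of $\mathcal E(w_{j+1})-\mathcal E(w_j)$ is then at most
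$$\frac\gamma N\Big((\hat P-Q_j)[\psi(h_j)]-c_1|w_j|^2\Big)+\frac C{N^2},\qquad c_1=\frac{\lambda-\lambda'}{\max\vartheta}.$$
As $\mathcal E$ is bounded, summing over the block gives
$$(\hat P-Q)[\mathbb E\bar\psi]\ge c_1\Omega^2-C/L.\tag{5}$$

*Step 2: Average response of the discriminator.* We show that there is a self-adjoint operator $S$ on $L^2(\nu;\mathbb R^m)$, the same for all blocks, with $cI\preceq S\preceq CI$ and
$$\mathbb E\bar\psi=\mathcal I(SM+e)+\mathcal R,\qquad\|e\|_2\le C\Delta\Omega,\qquad\|\mathcal R\|_{C^s}\le C(\Omega^2+1/L).\tag{6}$$

For epoch $i$, let $(w^i,u^i)$ be the parameters just after its perturbation. Let $W^i$ and $\omega_i^2$ be the averages of $w_j$ and $|w_j|^2$ over the epoch. Write $\mathrm{Av}$ for expectation combined with averaging over the $L$ epochs, so that $\mathrm{Av}\,\omega_i^2=\Omega^2$.

Since $|\nabla_uV_j|\le C|w_j|$, the hidden weights stay within $C\omega_i$ of $u^i$ until the next perturbation. Also $\psi(y)-\beta y$ is $y^2$ times a smooth function, and $C^s$ is an algebra. Therefore
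$$\big\|\mathbb E\bar\psi-\beta\,\mathrm{Av}\langle W^i,\phi_{u^i}\rangle\big\|_{C^s}\le C\Omega^2.\tag{7}$$

Let $J(u)=\lambda I+\beta P[\phi_u\phi_u^\top]$. Expanding $a'$ and $b'$ at $0$, the conditional mean of $\nabla_wV_j$ in epoch $i$ is
$$\beta M(u^i)-J(u^i)w_j+O\big((\Delta+\omega_i+|w_j|)(\omega_i+|w_j|)+1/L\big).$$
Define symmetric matrix functions of $u$ by
$$Z=I-\frac{\gamma J}N,\qquad Z_0=Z^N,\qquad Z_1=\frac1N\sum_{0\le j<N}Z^j,\qquad Z_2=\frac1{N^2}\sum_{0\le j'<j<N}Z^{j'}.$$
Each of $Z_0,Z_1,Z_2$ lies between $cI$ and $I$, and $Z_0\preceq e^{-\gamma\lambda}I$. Solving the linear recursion over the epoch gives, with all functions evaluated at $u^i$,
$$w^{i+1}=Z_0w^i+\gamma\beta Z_1M+\varepsilon^i,\qquad W^i=Z_1w^i+\gamma\beta Z_2M+\tilde\varepsilon^i,\tag{8}$$
where
$$|\varepsilon^i|+|\tilde\varepsilon^i|\le C(\Delta\omega_i+\omega_i^2)+\zeta_i,\qquad\mathbb E\zeta_i\le C/L.$$
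The term $\zeta_i$ includes the sampling noise, which is a sum of $N$ martingale differences of size $O(1/N)$. Inverting $Z_1$ in the second equation of (8) and substituting into the first gives
$$|w^{i+1}|\le C(\omega_i+\Delta+\zeta_i).\tag{9}$$

The reflected Gaussian perturbation has a smooth symmetric transition density $\pi$ with respect to $\nu$, namely the Neumann heat kernel. Its cosine expansion shows that the associated operator $\Pi$ satisfies $0\preceq\Pi\preceq I$ and has norm $e^{-\pi^2\tau/8}<1$ on functions of mean zero.

For bounded random vectors $X^i$, let $[X]$ be the $\nu$-density of the measure $E\mapsto\mathrm{Av}(X^i\mathbf 1\{u^i\in E\})$. Each $u^i$ has density at most $C$, so
$$\|[X]\|_1\le\mathrm{Av}|X^i|,\qquad\|[X]\|_2^2\le C\,\mathrm{Av}|X^i|^2.\tag{10}$$

Put $\varrho=[1]$. Given the history up to the end of epoch $i$, the density of $u^{i+1}$ is $\pi(u^i,\cdot)+O(\omega_i)$ uniformly. Shifting the epoch index in an average costs $O(1/L)$. Hence, by (8) and (9), uniformly on $\mathcal U$,
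$$\begin{aligned}
\varrho&=\Pi\varrho+O(\Omega+1/L),\\
[w]&=\Pi\big(Z_0[w]+\gamma\beta Z_1M\varrho\big)+O(\Delta\Omega+\Omega^2+1/L).
\end{aligned}$$
The first equation gives $\|\varrho-1\|_2\le C(\Omega+1/L)$, and so $\|M\varrho-M\|_2\le C(\Delta\Omega+1/L)$. The second can be solved for $[w]$ in $L^2$, because $\|\Pi Z_0\|\le e^{-\gamma\lambda}$. Substituting the solution into
$$[W]=Z_1[w]+\gamma\beta Z_2M\varrho+[\tilde\varepsilon]$$
and using (10), we obtain
$$\beta[W]=SM+e+e',\qquad\|e\|_2\le C\Delta\Omega,\qquad\|e'\|_1\le C(\Omega^2+1/L),$$
where
$$S=\gamma\beta^2\Big(Z_2+Z_1\sum_{j\ge0}(\Pi Z_0)^j\,\Pi\,Z_1\Big).$$
Each operator $(\Pi Z_0)^j\Pi=\Pi^{1/2}(\Pi^{1/2}Z_0\Pi^{1/2})^j\Pi^{1/2}$ is self-adjoint and nonnegative. Thus $cI\preceq S\preceq CI$. Finally, $\mathrm{Av}\langle W^i,\phi_{u^i}\rangle=\mathcal I[W]$ and $\|\mathcal Ie'\|_{C^s}\le C\|e'\|_1$. Together with (7), this proves (6).

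*Step 3: Removing the fluctuations.* Assign a time interval of length $1/L$ to each block. Let $F_t$, $0\le t\le T$, be the piecewise linear path with $F_0=0$ whose derivative on each block is the conditional mean $\mathbb E\bar\psi$ for that block. Put $\xi=1/(nT)$.

Fix $x$. At the ends of blocks, the difference between the accumulated sum $\sum_jN^{-2}\psi(h_j(x))$ and $F_t(x)$ is a martingale with $TL$ increments of size $O(1/L)$. By the maximal Azuma inequality, its absolute value ever exceeds $\xi/2$ with probability at most
$$2e^{-c\xi^2L/T}\le2e^{-cn^2T}.$$
As a function of $x$, the difference has $C^s$ norm at most $CT$. A union bound over a grid of $(nT)^C$ points shows that, with probability at least $1-e^{-n}$,
$$\Big\|\sum_jN^{-2}\psi(h_j)-F_t\Big\|_\infty\le\xi\quad\text{at the end of every block.}\tag{11}$$
This argument does not use $\lambda>\lambda^*$.

We work on this event. Define
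$$\tilde Q_t\propto e^{F_t}Q_0,\qquad\Phi_t=\mathrm{KL}(P\|\tilde Q_t),\qquad M_t(u)=(\hat P-\tilde Q_t)[\phi_u].$$
Let $\Omega_t$ and $\mathcal R_t$ be the quantities of the block containing $t$. The generator at the start of that block is within $C\xi$ of $\tilde Q_t$ in $L^1$. By (5), (6) and Pinsker's inequality,
$$(\hat P-\tilde Q_t)[\dot F_t]\ge c_1\Omega_t^2-C\xi,\qquad\dot F_t=\mathcal I(SM_t+e_t)+\mathcal R_t,\tag{12}$$
$$\|e_t\|_2\le C(\sqrt{\Phi_t}+\Delta_n)\Omega_t+C\xi,\qquad\|\mathcal R_t\|_{C^s}\le C(\Omega_t^2+\xi).\tag{13}$$
Moreover, $\mathrm{KL}(P\|\hat Q)\le\Phi_T+2\xi$.

*Step 4: The error of the last iterate.* Suppose that a data-dependent number $\epsilon\ge\max\{\Delta_n,n^{-1/2}\}$ has the following two properties.

- **(A)** Every $g\in C^s$ can be written as $\mathcal Iv+z$ with $\|z\|_\infty+\|v\|_2/\sqrt T\le C\epsilon\|g\|_{C^s}$.
- **(B)** For every $v$, every bounded $z$, and $Q\propto e^{\mathcal Iv+z}P$,
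$$|(\hat P-P)[\mathcal Iv]|\le\tfrac14\mathrm{KL}(P\|Q)+C\big(\epsilon^2+\|z\|_\infty^2+\|v\|_2^2/T\big).$$

We claim that $\Phi_T\le C\epsilon^2$ whenever $\epsilon$ is below a constant $\epsilon_0>0$.

Let $F^*=\log(p/q_0)$. Use (A) to write $F^*=\mathcal Iv^*+z^*$ and, on each block, $\mathcal R_t=\mathcal Iv'_t+z'_t$. Then $F_t-F^*=\mathcal Iv_t+z_t$, where
$$v_0=-v^*,\qquad\dot v_t=SM_t+e_t+v'_t,\qquad z_0=-z^*,\qquad\dot z_t=z'_t .$$
Let $C_1=1+5B/c_1$, and let $t_1$ be the largest time in $[0,T]$ with $\int_0^{t_1}\Omega_t^2\,dt\le C_1$. On $[0,t_1]$, (13) gives $\|z_t\|_\infty\le C\epsilon$.

Put $U_t=\langle v_t,S^{-1}v_t\rangle+\epsilon^2T$. Since $S$ is self-adjoint,
$$\tfrac12\dot U_t=(\hat P-P)[\mathcal Iv_t]+(P-\tilde Q_t)[\mathcal Iv_t]+\langle S^{-1}v_t,e_t+v_t'\rangle .$$
We bound the three terms on $[0,t_1]$.

- By (B), the first is at most $\Phi_t/4+CU_t/T$.
- We have $(P-\tilde Q_t)[F_t-F^*]=-\Phi_t-\mathrm{KL}(\tilde Q_t\|P)$. Hence the second is at most $-\Phi_t+\sqrt{2\Phi_t}\,\|z_t\|_\infty\le-3\Phi_t/4+CU_t/T$.
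- By (13) and (A), the third is at most
$$C\|v_t\|_2\Big((\sqrt{\Phi_t}+\epsilon)\Omega_t+\xi+\epsilon\sqrt T(\Omega_t^2+\xi)\Big)\le\Phi_t/4+C(\Omega_t^2+1/T)U_t .$$

Thus $\dot U_t+\Phi_t/2\le C(\Omega_t^2+1/T)U_t$. Since $U_0\le C\epsilon^2T$, Grönwall's inequality gives
$$\sup_{t\le t_1}U_t+\int_0^{t_1}\Phi_t\,dt\le C\epsilon^2T.\tag{14}$$

Next, $\dot\Phi_t=(\tilde Q_t-P)[\dot F_t]$. For $t'\le t\le t_1$, (12) therefore yields
$$\Phi_t+c_1\int_{t'}^t\Omega^2\le\Phi_{t'}+C\xi T+(\hat P-P)[\mathcal Iv_t-\mathcal Iv_{t'}]+2\|z_t-z_{t'}\|_\infty .$$
Here $\xi T\le\epsilon^2$, and the last term is at most $C\epsilon(\int_{t'}^t\Omega^2+\xi T)$. Applying (B) and (14) at both times gives, for small $\epsilon$,
$$\tfrac34\Phi_t+\tfrac{c_1}2\int_{t'}^t\Omega^2\le\tfrac54\Phi_{t'}+C\epsilon^2.\tag{15}$$
Take $t'=0$ and use $\Phi_0\le2B$. We get $\int_0^{t_1}\Omega^2\le5B/c_1+C\epsilon^2<C_1$, which forces $t_1=T$. Now take $t=T$ in (15), average over $t'\in[0,T]$ and use (14). This proves the claim.

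*Step 5: Verifying (A) and (B).* For part (a), let
$$\epsilon_T=\sup_{\|g\|_{C^s}\le1}\ \inf_v\big(\|g-\mathcal Iv\|_\infty+\|v\|_2/\sqrt T\big).$$
The unit ball of $C^s$ is precompact in $C(\mathcal X)$ and $\mathcal H$ is dense, so $\epsilon_T\to0$. Also $|(\hat P-P)[\mathcal Iv]|\le\Delta_n\|v\|_2$. Hence (A) and (B) hold with
$$\epsilon=\epsilon_T+\sqrt T\Delta_n+n^{-1/2}.$$
By (4), $\mathbb E\epsilon^2\to0$ and $\Pr(\epsilon>\epsilon_0)\le e^{-n^c}$.

For part (b), let $K=\lceil n^{1/(2s+d)}\rceil$, so that $T\asymp K^{2\rho}$. Let $\|g\|_{C^s}\le1$, and extend $g$ to a periodic function on a larger cube with comparable norm. Jackson's theorem gives trigonometric polynomials $g_j$ of degree $2^j$ with $\|g-g_j\|_\infty\le C2^{-js}$. Consequently $\|g_{j+1}-g_j\|_{H^\rho}\le C2^{j(\rho-s)}$. For $2^j\asymp K$, we obtain
$$\|g-g_j\|_\infty\le CK^{-s},\qquad\|g_j\|_{H^\rho}\le CK^{\rho-s}.$$
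Thus (A) holds for any $\epsilon\ge K^{-s}$.

Divide $\mathcal X$ into $K^d$ equal cubes. Let $(\varphi_i)$ be an $L^2$-orthonormal basis of the piecewise polynomials of degree less than $\rho$, with each $\varphi_i$ supported on one cube. Then $|\varphi_i|\le CK^{d/2}$. Let $g^K$ be the projection of $g$ onto their span. The Bramble-Hilbert lemma [8] and Sobolev embedding give
$$\|g-g^K\|_\infty\le CK^{d/2-\rho}\|g\|_{H^\rho}.$$
Define
$$\hat\delta=\sum_i(\hat P-P)[\varphi_i]\,\varphi_i,\qquad\Xi=\sup_{\|g\|_{H^\rho}\le1}(\hat P-P)[g-g^K],$$
$$\epsilon=K^{-s}+\|\hat\delta\|_2+\sqrt T\,\Xi+\Delta_n .$$
Both $\|\hat\delta\|_2$ and $\sqrt T\,\Xi$ are norms of averages of $n$ independent centered Hilbert-space vectors bounded by $CK^{d/2}$. Hence
$$\mathbb E\epsilon^2\le C\big(K^{-2s}+K^d/n+(\log n)/n\big)\le Cn^{-2s/(2s+d)}.$$
By the bounded differences inequality and (4), $\Pr(\epsilon>\epsilon_0)\le e^{-n^c}$. Since $P[\varphi_i^2]\le e^B$, Bernstein's inequality gives $\|\hat\delta\|_\infty<e^{-B}/4$ except with probability $CK^de^{-cn/K^d}$.

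On the latter event, let $g=\mathcal Iv$ and $Q\propto e^{g+z}P$. Put $y=\log(q/p)$. Since $\int\hat\delta=0$,
$$(\hat P-P)[g]=\int\hat\delta\,y-\int\hat\delta\,z+(\hat P-P)[g-g^K].$$
For $x>-1$, convex conjugacy and $\log(1+x)\le x$ give $xy\le e^y-1-y+x^2$. Apply this with $x=\pm4\hat\delta/p$ and integrate against $p$. We obtain
$$|(\hat P-P)[g]|\le\tfrac14\mathrm{KL}(P\|Q)+4e^B\|\hat\delta\|_2^2+\|\hat\delta\|_2\|z\|_\infty+C\,\Xi\,\|v\|_2,$$
which implies (B).

In both parts, $\mathrm{KL}(P\|\hat Q)\le C\epsilon^2$ outside an event of probability at most $e^{-n^c}$. On that event, $\mathrm{KL}(P\|\hat Q)\le CT$, which is polynomial in $n$. Taking expectations completes the proof. ∎

**Remark 1.** The nonlinear terms $\mathcal R_t$ need not be small: their total contribution to the log-density can be of order one. The condition $\lambda>\lambda^*$ makes them integrable in $C^s$. They can then be treated as a change of the target that is as smooth as the target itself.

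We next show that the threshold cannot be lowered.

**Theorem 2.** Suppose that $a$ is concave, $b$ is convex and $0<\lambda<\lambda^*$. Fix $d,s,\gamma'$ and $\theta>0$. Then there are a discriminator satisfying the hypotheses of Theorem 1(b), constants $\gamma,\tau>0$, and distributions $P,Q_0$ with smooth positive densities such that, for every choice of $T$ and $N$ allowed in Definition 3,
$$\Pr\Big(\tfrac12\|P-\hat Q\|_1\ge1-3\theta\Big)\to1\qquad(n\to\infty).$$

**Proof.** Choose $r,Y,Y'$ in (1) with ratio larger than $\lambda$. Mixing in the pair $(-r,r)$ with small probability makes the constraint strict. Mixing in $(0,0)$ then makes the ratio exactly $\lambda$. Let $\mu_0,\mu_1$ be the laws of $Y/r$ and $Y'/r$, and define
$$g(w)=\int ya'(wy)\,d\mu_0-\int yb'(wy)\,d\mu_1-\lambda w,\qquad\Gamma(w)=\int\psi(wy)\,d(\mu_1-\mu_0).$$
Then $g(r)=0$, $g'\le-\lambda$ and $\Gamma(r)>0$. We may assume that $\theta$ is small, and we take $\delta\ll\theta$. The constants below do not depend on $\delta$ or $\theta$.

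There is a smooth function $\chi_u(x)\in[-1,1]$ whose law under uniform $u\in[-1,1]^2$ is, for every $x$, within Wasserstein distance $\delta$ of $(1-x_1)\mu_0+x_1\mu_1$. Indeed, let $G_0,G_1$ be quantile functions of $\mu_0,\mu_1$ on $[-1,1]$, and smooth $G_0$, $G_1$ and the step function in
$$G_1(u_1)\mathbf 1\{u_2\le2x_1-1\}+G_0(u_1)\mathbf 1\{u_2>2x_1-1\}.$$
We use two features: $(1-\delta)\chi_u$, and $\delta$ times the neuron (3) with its own hidden weights. The first is smooth, so the network is $s$-regular and has the same Sobolev type as the neuron.

Choose smooth positive densities with $P(x_1>\delta)\le\delta$ and $Q_0(x_1<1-\delta)\le\delta$. Take $\tau$ so large that the transition density of the perturbation is within $\delta$ of $1$. Take $\gamma\le\delta$ so small that $w$ and $\phi_u$ change by at most $\delta$ during an epoch. With probability tending to one, $\hat P[x_1]\le3\delta$ and (11) holds.

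On this event, we prove by induction that $Q[1-x_1]\le\theta$ at every block boundary. This is true initially. Suppose that it holds at the start of a block, and let $w^i$ now denote the first last-layer weight at the start of epoch $i$. Averaging over the perturbation shows that, for large $n$, the conditional mean of $w^{i+1}-w^i$ is $\gamma(g(w^i)+O(\theta))$. Hence
$$\mathbb E(w^{i+1}-r)^2\le(1-2\gamma\lambda)\,\mathbb E(w^i-r)^2+C\gamma\theta .$$
For large $n$, this gives $\mathrm{Av}(w^i-r)^2\le C\theta$, and so $\mathrm{Av}\,\Gamma(w^i)\ge\Gamma(r)/2$. The same averaging gives
$$\mathbb E\bar\psi(x)=\text{const}+x_1\,\mathrm{Av}\,\Gamma(w^i)+O(\delta).$$

Sum this over all blocks so far and use (11). The generator at the next boundary has the form
$$Q\propto e^{\Theta x_1+z(x)}Q_0,\qquad\Theta\ge0,\qquad\|z\|_\infty\le C\delta\Theta+1 .$$
Comparing the sets $\{x_1<1-\theta/2\}$ and $\{x_1\ge1-\delta\}$, we find that for small $\delta$,
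$$Q(x_1<1-\theta/2)\le\frac\delta{1-\delta}\,e^{2+\Theta(2C\delta+\delta-\theta/2)}\le\frac\theta2 .$$
This closes the induction. Finally, $\frac12\|P-\hat Q\|_1\ge\hat Q[x_1]-P[x_1]\ge1-3\theta$. ∎

We now evaluate $\lambda^*$ for the systems considered in [21].

### 3.1 VanillaGAN

The VanillaGAN discriminator corresponds to
$$a(y)=\log(2\sigma(y)),\qquad b(y)=\log\frac{1+e^y}2.\tag{16}$$
It satisfies the assumptions of both theorems. The original generator loss is $\psi=b$, and the non-saturating loss is $\psi=a$.

**Lemma 3.** Under (16), $\lambda^*=0$ for both $\psi=b$ and $\psi=a$.

**Proof.** Concavity of $a$ and convexity of $b$ give $ya'(y)\le a(y)\le y/2\le b(y)\le yb'(y)$. So the numerator in (1) is at most $\mathbb E\psi(Y)-\mathbb E\psi(Y')\le0$. ∎

### 3.2 $\alpha$-GAN

Keep the discriminator (16), and define
$$\psi_k=\frac{1-e^{-kb}}k\quad(k\ne0),\qquad\psi_0=b .$$
Since $e^{-b}=2(1-\sigma)$, the generator of $(1,\alpha)$-GAN [23] corresponds to $k=1-1/\alpha$.

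**Lemma 4.** For every real $k$, the loss $\psi_k$ satisfies
$$\lambda^*\le\frac{(k-3)_++(-k)_+}8 .$$
For $(1,\alpha)$-GAN, $\lambda^*=0$ if $\alpha\ge1$, and $0<\lambda^*\le(1-\alpha)/(8\alpha)$ if $\alpha<1$.

**Proof.** We first show that $ya'(y)\le\psi_3(y)$. With $z=e^{-b(y)}\in(0,2)$,
$$\frac{\psi_3(y)-ya'(y)}z=\frac{1-z^3}{3z}-\frac12\log\frac{2-z}z .$$
The right side vanishes at $z=1$ and has derivative $\dfrac{2(z-1)^3(z+1)}{3z^2(2-z)}$, so it is nonnegative.

For $Y\in[-r,r]$, let $\mathcal K(k)=\log\mathbb Ee^{-kb(Y)}$ and
$$m_k(Y)=-\int_0^1\mathcal K'(tk)\,dt .$$
Thus $m_k(Y)=-\mathcal K(k)/k$ for $k\ne0$, and $m_0(Y)=\mathbb Eb(Y)$. Since $b(r)-b(-r)=r$, the tilted variance $\mathcal K''$ lies in $[0,r^2/4]$. Hence $-r^2/8\le\partial_km_k\le0$.

The constraint in (1) is equivalent to $m_k(Y)\le m_k(Y')$. Therefore
$$\mathbb E[Ya'(Y)]\le\mathbb E\psi_3(Y)\le m_3(Y)\le m_k(Y')+\frac{(k-3)_+r^2}8,$$
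while
$$m_k(Y')\le\mathbb Eb(Y')+\frac{(-k)_+r^2}8\le\mathbb E[Y'b'(Y')]+\frac{(-k)_+r^2}8 .$$
This proves the upper bound.

If $k<0$, take $Y=1$. Let $Y'$ equal $r$ with probability $\psi_k(1)/\psi_k(r)$, and $0$ otherwise. Since $\psi_k$ grows exponentially, the numerator in (1) tends to $a'(1)>0$ as $r\to\infty$. Hence $\lambda^*>0$. ∎

### 3.3 Shifted L$k$GANs and LSGANs

The Shifted L$k$GAN (SL$k$GAN) generator of [21] corresponds to $\psi_k$ with $k>0$, and $k=2$ is the least squares case. In [21] it is paired either with (16) or with the least squares discriminator with sigmoid output, for which $a'=\sigma(1-\sigma)^2$ and $b'=\sigma^2(1-\sigma)$.

**Lemma 5.** With the discriminator (16), SL$k$GAN has
$$\lambda^*=\frac{(k-3)_+}8 .$$
With the sigmoid least squares discriminator, $\lambda^*>0$ for every generator loss.

**Proof.** Under (16), $a''(0)=-1/4$ and $\psi_k''(0)=(1-k)/4$. Thus $\kappa_1=(k-3)/8$, and Lemmas 2 and 4 give the first claim.

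For the second, choose $y_0\in(0,1)$ with $\psi(y_0)\le-\psi(-1)$. For $r\ge1$, let $Y$ be uniform on $\{-r,y_0\}$ and let $Y'=0$. The constraint in (1) holds. Since $ra'(-r)\to0$, the numerator tends to $y_0a'(y_0)/2>0$. ∎

**Remark 2.** The sigmoid least squares objective is not concave in the logit. Theorem 1 applies to it, but Theorem 2 does not.

## 4 Experiments

We report no new experiments. The table compares our thresholds with the CIFAR-10 runs without a gradient penalty in [21, Table 6]. Lower Fréchet Inception Distance (FID) scores are better.

| Discriminator loss | Generator loss | $\lambda^*$ | Average best FID |
|---|---|---|---|
| Vanilla | Vanilla (DCGAN) | $0$ | 5.2 |
| Vanilla | $k=1,\ 2$ | $0$ | 5.2, 5.1 |
| Vanilla | $k=7.5,\ 15$ | $9/16,\ 3/2$ | 48.9, 50.9 |
| Least squares | $k=1,\ 2,\ 7.5,\ 15$ | positive | 118 to 155 |

Among these runs, the systems with good average scores are those with $\lambda^*=0$. The agreement is only suggestive, since the runs use Adam and a convolutional generator, which our theorems do not cover. Moreover, [21] reports that $k=0.25$ collapsed in this setting although $\lambda^*=0$, and that all SL$k$GANs trained successfully on MNIST.

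## 5 Conclusion

We showed that an $\mathcal L_\alpha$-GAN can minimize its Jensen-$f$-divergence at the optimal statistical rate with a discriminator that is neither optimal nor large. Above the critical weight decay, the choice of losses affects only the constant in the rate. Below it, consistency can fail for concave discriminator objectives.

The threshold is a worst-case value over architectures and targets, and the case $\lambda=\lambda^*$ remains open. Our constants depend on the dimension and the architecture, and our step count assumes that the current generator can be sampled. The main remaining problem is to obtain comparable guarantees for a generator network trained by backpropagation.

## Appendix A: Neural Network Architectures

**Lemma 6.** For an integer $\ell\ge s+1$, the neuron (3) is $s$-regular and of Sobolev type $\rho=\ell+(d+1)/2$.

The identification of $\mathcal H$ is essentially known [2, 14]. We include the deduction for weights in a cube.

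**Proof.** Write $\tilde x=(x,1)$. The gradient $\nabla_u\phi_u$ is a multiple of $\langle u,\tilde x\rangle_+^{\ell-1}\tilde x$. It is bounded in $C^{\ell-1}\subseteq C^s$, and it is Lipschitz in $u$ because $\ell\ge2$. This gives $s$-regularity.

The space $\mathcal H$ has reproducing kernel $\int\phi_u(x)\phi_u(x')\,d\nu$. By homogeneity, this equals an integral over the unit sphere $\mathbb S^d$ with a weight bounded above and below. Up to equivalent norms, $\mathcal H$ therefore consists of the functions $|\tilde x|^\ell\,G(\tilde x/|\tilde x|)$, where $G$ is the spherical convolution of $t_+^\ell$ with an element of $L^2(\mathbb S^d)$.

On spherical harmonics of degree $j$, this convolution has eigenvalue $O((1+j)^{-\rho})$. The eigenvalue is nonzero and of exactly this order when $j-\ell$ is odd [2, Appendix D]. Hence the range of the convolution is contained in $H^\rho(\mathbb S^d)$ and contains every $H^\rho$ function of parity $(-1)^{\ell+1}$, with the corresponding norm bounds.

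The map $x\mapsto\tilde x/|\tilde x|$ sends $\mathcal X$ diffeomorphically onto a compact subset of an open hemisphere. Any $H^\rho$ function on this subset extends boundedly to one supported in the hemisphere, and reflection gives it the required parity. Thus $\mathcal H=H^\rho(\mathcal X)$. ∎

A layer of $m$ such neurons, scaled by $m^{-1/2}$, has the same kernel. Theorem 1(b) therefore holds at every fixed width.
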